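# A Projection-Free Chart Method for Nonconvex Optimization over Arbitrary Convex Bodies with General Equality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth nonconvex problems often combine a convex feasible body with nonlinear equality constraints. Hom-PALM finds an $\epsilon$-stationary point of such a problem from membership queries in $\widetilde{\mathcal O}(n^2\epsilon^{-3})$ operations. It needs a smooth homeomorphism from the ball onto the body, and no body with a corner has one. We propose **Chart-PM**, which replaces that map by a moving affine chart and works on every convex body. Under the same regularity condition on the equalities, it finds a KKT point with residuals and complementarity at most $\epsilon$ in $\mathcal O(n^2\epsilon^{-2})+\widetilde{\mathcal O}(n^4\epsilon^{-1})$ operations. Its $\mathcal O(\epsilon^{-2})$ gradient steps cost $\mathcal O(n^2)$ each and make no query to the body. If the Hessians are Lipschitz, the same first-order method has total running time of order $\epsilon^{-5/3}$, and of order $\epsilon^{-3/2}$ for affine equalities, with polynomial dependence on $n$. We also prove that the exponent of $\epsilon$ in its membership query count is optimal.

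## 1 Introduction

Constrained problems in learning and engineering often have a convex part, such as budgets or matrix inequalities, and a system of nonlinear equations. Testing membership in the convex part is usually much cheaper than projecting onto it.

Hom-PALM (Anonymous, 2026) exploits this by mapping the unit ball onto the convex set and running a proximal augmented Lagrangian method on the ball. Its nonconvex theorem (Theorem 2 there) gives $\widetilde{\mathcal O}(\epsilon^{-5/2})$ iterations for affine equalities under Slater's condition. It gives $\widetilde{\mathcal O}(\epsilon^{-3})$ for nonlinear equalities under a KL-type condition. Each iteration costs $\widetilde{\mathcal O}(n^2)$. The theorem assumes that the map has a nonsingular Lipschitz Jacobian. The image of a ball under such a map has a $C^1$ boundary, so boxes and other polytopes are excluded.

Zuo et al. (2026) have since reduced the number of gradient evaluations to $\mathcal O(\epsilon^{-2})$. Each of their steps solves a convex program over the feasible body. With membership access, the solver of Lee et al. (2018) spends $\widetilde{\mathcal O}(n^2)$ queries and $\widetilde{\mathcal O}(n^3)$ operations on one such program. Appendix A discusses further work. These results leave a question: *Can the $\epsilon^{-2}$ rate and the quadratic cost per iteration be had together, on a convex body with no smoothness at all?*

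**Table 1.** Nonconvex objective with $p=\mathcal O(n)$ equalities. The slack $\delta$ is defined in Definition 2.1.

| Reference | Body | $\delta$ | Evaluations | Queries to the body | Arithmetic |
|---|---|---|---|---|---|
| Hom-PALM, affine equalities | smooth | $0$ | $\widetilde{\mathcal O}(\epsilon^{-5/2})$ | $\widetilde{\mathcal O}(n\epsilon^{-5/2})$ | $\widetilde{\mathcal O}(n^2\epsilon^{-5/2})$ |
| Hom-PALM | smooth | $0$ | $\widetilde{\mathcal O}(\epsilon^{-3})$ | $\widetilde{\mathcal O}(n\epsilon^{-3})$ | $\widetilde{\mathcal O}(n^2\epsilon^{-3})$ |
| Zuo et al. with Lee et al. | any | negligible | $\mathcal O(\epsilon^{-2})$ | $\widetilde{\mathcal O}(n^2\epsilon^{-2})$ | $\widetilde{\mathcal O}(n^3\epsilon^{-2})$ |
| **Theorem 1** | any | $\epsilon$ | $\mathcal O(\epsilon^{-2})$ | $\widetilde{\mathcal O}(n^3\epsilon^{-1})$ | $\mathcal O(n^2\epsilon^{-2})+\widetilde{\mathcal O}(n^4\epsilon^{-1})$ |
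| **Theorem 2** (Lipschitz Hessians) | any | $\epsilon$ | $\mathcal O(n+n^{2/3}\epsilon^{-5/3})$ | $\widetilde{\mathcal O}(n^3\epsilon^{-1})$ | $\mathcal O(n^{8/3}\epsilon^{-5/3})+\widetilde{\mathcal O}(n^4\epsilon^{-1})$ |

We show that they can, up to a term of lower order in $\epsilon$.

▷ For Lipschitz gradients, Theorem 1 removes the homeomorphism assumption and lowers both exponents of Hom-PALM to $2$. The cost per gradient step remains $\mathcal O(n^2)$.

▷ For Lipschitz Hessians, Theorem 2 brings evaluations, queries and arithmetic all below $\epsilon^{-2}$. It uses only gradients and needs no rank condition on the constraints.

▷ Theorem 4 shows that no method can use $\mathrm{poly}(n)\,\delta^{-1+c}$ membership queries for a constant $c>0$.

## 2 Problem Statement

We study

$$\min_x f(x)\quad\text{s.t.}\quad x\in\mathcal C,\ \ \varphi(x)=0.\tag{P}$$

Here $\mathcal C\subset\mathbb R^n$ is compact and convex, and is given by a membership oracle. We know $x^\circ,r,R$ with $\mathcal B(x^\circ,r)\subseteq\mathcal C\subseteq\mathcal B(x^\circ,R)$, and we translate so that $x^\circ=0$. The map $\varphi$ takes values in $\mathbb R^p$ and has Jacobian $J(x)\in\mathbb R^{p\times n}$.

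An *evaluation* returns $\nabla f$, $\varphi$ and $J$ at a point of $\mathcal C$. Arithmetic is exact and is counted separately from evaluations and queries. For the operation counts we assume $p=\mathcal O(n)$.

**Definition 2.1.** A point $w\in\mathcal C$ is an *$(\epsilon,\delta)$-KKT point* if there are $\eta\in\mathbb R^p$ and $\xi\in\mathbb R^n$ with

$$\|\nabla f(w)+J(w)^\top\eta+\xi\|\le\epsilon,\qquad\|\varphi(w)\|\le\epsilon,\qquad\max_{y\in\mathcal C}\langle\xi,y-w\rangle\le\delta .$$

*Remark.* For a polytope, linear programming duality shows that $\delta$ is the usual bound on complementary slackness. In general, $\delta=\epsilon$ bounds the Frank–Wolfe gap of the Lagrangian by $(2R+1)\epsilon$.

The case $\delta=0$ is the criterion of Hom-PALM, and $\delta=\epsilon^2$ is essentially equivalent to it. Indeed, $w^+=\Pi_{\mathcal C}(w+\xi)$ satisfies $\|w^+-w\|^2\le\langle\xi,w^+-w\rangle\le\epsilon^2$ and $\xi+w-w^+\in\mathrm N_{\mathcal C}(w^+)$. So $w^+$ is an $(\mathcal O(\epsilon),0)$-KKT point when $\eta$ is bounded. Our theorems cover every $0<\delta\le\epsilon$.

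## 3 The Chart Penalty Method

Chart-PM keeps two quadratics. One describes the body near the current point, and the other describes the penalized objective.

### 3.1 Affine Charts

Put $N=n+1$ and $\bar y=(y,R)\in\mathbb R^N$. Let $\mathcal S=\{t\bar y:t\ge0,\ y\in\mathcal C\}$ be the cone over $\mathcal C$.

**Definition 3.1.** A *chart with anchor $a$* consists of $k=2^{13}(N+1)$ pairs $(u_i,z_i)\in\mathcal S\times\mathbb R^N$ such that

$$\|z_i\|\le1,\qquad\sum_iu_i=\bar a,\qquad A:=\sum_iu_iz_i^\top\ \text{ has }\det A>0 .$$

The coordinates of $y\in\mathbb R^n$ in the chart are $e(y)=A^{-1}(\bar y-\bar a)$. Since $\bar y=\sum_i(1+\langle z_i,e(y)\rangle)u_i$,

$$\|e(y)\|\le1\ \Longrightarrow\ y\in\mathcal C.\tag{1}$$

Write $v_i=A^{-1}u_i=\sigma_i\hat v_i$ with $\sigma_i\ge0$ and $\|\hat v_i\|=1$. The *defect* $c$ and the *chart quadratic* $q$ are given by

$$c=\sum_i\sigma_i-N,\qquad b=\sum_i\langle v_i,z_i\rangle z_i,\qquad q(y)=32\|e(y)\|^2-\langle b,e(y)\rangle .$$

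Let $\mathbf e_j$ denote the standard basis vectors. The initial chart has the pairs $\big(\frac1{4n}(\pm r\mathbf e_j,R),\pm\mathbf e_j\big)$ for $j\le n$, the pair $\big((0,R/2),\mathbf e_N\big)$, and zero pairs elsewhere. Its anchor is $0$, and its matrix is $A_0=\operatorname{diag}(\frac r{2n},\dots,\frac r{2n},\frac R2)$.

### 3.2 Chart Updates

There are three updates, each costing $\mathcal O(n^3)$ operations. Let $\alpha=2^{-9}$.

- **Align.** Replace each $z_i$ by $z_i+(\hat v_i-z_i)/(16c)$.
- **Recenter$(w)$.** Replace each $u_i$ by $(1+\langle z_i,e(w)\rangle)u_i$.
- **Insert$(w,y)$.** Let $s=A^{-1}\bar y/\|A^{-1}\bar y\|$. Let $j$ minimize $\sigma_j$, and fix $l\ne j$. Replace each $u_i$ by $(1+\langle z_i,e(w)-\alpha s\rangle)u_i$. Then add $u_j$ to $u_l$, and overwrite pair $j$ with $(\alpha As,s)$.

### 3.3 Penalty Models

For $\Lambda>0$ and $\rho=\Lambda/\epsilon$ we use the Huber penalty, as do Zuo et al. (2026):

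$$P(t)=\max_{\|\eta\|\le\Lambda}\Big\{\langle\eta,t\rangle-\frac{\|\eta\|^2}{2\rho}\Big\},\qquad F=f+P\circ\varphi .$$

We have $0\le P(t)\le\Lambda\|t\|$, and $\nabla P(t)=\Lambda t/\max\{\|t\|,\epsilon\}$ is $\rho$-Lipschitz. Put $\eta_x=\nabla P(\varphi(x))$ and $\mathcal L_x=f+\langle\eta_x,\varphi\rangle$. Then $\nabla F(x)=\nabla\mathcal L_x(x)$.

Fix $\lambda>0$, and put $\omega=\epsilon^2/(25\lambda)$ and $\ell=\epsilon/(8\lambda)$. A *model* at $x$ is specified by a symmetric matrix $H$ and an approximate Jacobian $B$. With $d=y-x$, it is

$$m(y)=F(x)+\langle\nabla F(x),d\rangle+\tfrac12\langle Hd,d\rangle+\|d\|_M^2,\qquad M=3\lambda I+2\rho B^\top B .$$

The model is *valid* if every $y\in\mathcal C$ with $\|d\|\le\ell$ satisfies

$$\|\nabla\mathcal L_x(y)-\nabla\mathcal L_x(x)-Hd\|\le\lambda\|d\|,\qquad\rho\|J(y)-B\|^2\le\lambda.\tag{2}$$

Theorems 1 and 2 specify $\lambda$, $H$ and $B$.

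### 3.4 The Algorithm

**Algorithm 1 (Chart-PM).** Set $\mu=\delta/(12(N+1))$ and $w=x=0$. Take the initial chart and a model at $x$. Repeat the following steps.

1. While $c>1$, Align.
2. Let $Q=m+\mu q$. If $\nabla^2Q\succ0$, move $w$ in a straight line toward the minimizer of $Q$. Otherwise move $w$ along a direction $d\neq0$ with $\langle\nabla^2Q\,d,d\rangle\le0$ and $\langle\nabla Q(w),d\rangle\le0$.
3. Halt the motion at the first of these events, breaking ties in the order listed.
   - **(a)** $\|w-x\|_M^2=\omega$. Set $x=w$ and build a new model. This is a *gradient step*.
   - **(b)** $\|e(w)\|=2^{-7}$. Recenter$(w)$.
   - **(c)** $w$ reaches the minimizer. Put $\xi=\mu\nabla q(w)$. Use membership queries to find $y\in\mathcal C$ maximizing $\langle\xi,\cdot\rangle$ to within $\delta/2$. If $\langle\xi,y-w\rangle<\delta/2$, **return** $w$. Otherwise Insert$(w,y)$.

By (1), $w$ always lies in $\mathcal C$. Only event (c) queries the body.

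## 4 Theoretical Guarantees and Complexity

**General Assumptions.** On $\mathcal C$ we have $\|\nabla f\|\le G_f$ and $\|J\|\le G_\varphi$. The maps $\nabla f$ and $J$ are Lipschitz there, with constants $L_f>0$ and $L_\varphi\ge0$. Unmarked matrix norms are operator norms. We assume the regularity condition of Hom-PALM and Lin et al. (2022): for some $\nu>0$,

$$\nu\|\varphi(x)\|\le\operatorname{dist}\big(J(x)^\top\varphi(x),-\mathrm N_{\mathcal C}(x)\big)\qquad\text{for all }x\in\mathcal C.\tag{3}$$

Affine equalities with a Slater point satisfy (3) by Lemma C.1, so both nonconvex cases of Hom-PALM are covered. Set

$$\Lambda=2+G_f/\nu,\qquad L=L_f+\Lambda L_\varphi,\qquad\Gamma=F(x^\circ)-\min_{\mathcal C}f+\delta\log(3nR/r).$$

The tolerances satisfy $0<\delta\le\epsilon\le\Lambda L$ and

$$\epsilon+\frac{\Lambda L_\varphi\epsilon}{2\nu}+G_\varphi\sqrt{\Lambda\epsilon/\lambda}<\nu.\tag{4}$$

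For both choices of $\lambda$ below, (4) holds once $\epsilon$ is under a threshold independent of $n$. We write $\beta$ for the failure probability. The notation $\widetilde{\mathcal O}$ hides powers of logarithms of $n$, $1/\delta$, $1/\beta$ and the problem constants.

### 4.1 Geometry of Charts

The quadratic $q$ bounds the cost, in $\log\det A$, of moving the anchor. Every update that the algorithm performs beats this bound by a constant.

**Proposition 4.1.** *In each case below, the update produces a chart.*

*(i) If $c>1$, Align keeps the anchor and raises $\log\det A$ by at least $1/32$.*

*Now let $c\le1$ and $\|e(w)\|\le2^{-7}$.*

*(ii) Recenter$(w)$ moves the anchor to $w$ and changes $\log\det A$ by at least $-q(w)+16\|e(w)\|^2$.*

*(iii) Suppose $y\in\mathcal C$ and $\langle\nabla q(w),y-w\rangle\ge6(N+1)$. Then Insert$(w,y)$ moves the anchor to $w$ and changes $\log\det A$ by at least $-q(w)+2^{-12}$.*

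The proof is in Appendix B.

### 4.2 Convergence and Running Time

**Theorem 1 (Lipschitz gradients).** *Take $\lambda=L$ and $H=0$. Set $B=J(x)$ at the start, and again whenever $x$ is farther than $\theta=\frac12\sqrt{\Lambda\epsilon/L}$ from the point where $B$ was last set. With probability at least $1-\beta$, Chart-PM returns an $(\epsilon,\delta)$-KKT point. It uses*

- *at most $1+50L\Gamma/\epsilon^2$ evaluations,*
- *$\widetilde{\mathcal O}(n^3\Gamma/\delta)$ membership queries,*
- *$\mathcal O(n^2L\Gamma/\epsilon^2)+\widetilde{\mathcal O}(n^4\Gamma/\delta)$ arithmetic operations.*

**Theorem 2 (Lipschitz Hessians).** *Suppose also that $f+\langle\eta,\varphi\rangle$ has an $L_2$-Lipschitz Hessian on $\mathcal C$ whenever $\|\eta\|\le\Lambda$, where $L_2>0$. Take*

$$\lambda=(nL_2\epsilon)^{1/2}+(n^2\Lambda L_\varphi^2\epsilon)^{1/3}.$$

*At the start and at every $n$-th gradient step, set $B=J(x)$ and compute $H$ with $\|H-\nabla^2\mathcal L_x(x)\|\le\lambda/2$ from $n$ gradient differences. With probability at least $1-\beta$, Chart-PM returns an $(\epsilon,\delta)$-KKT point. It uses $\mathcal O(n+T)$ evaluations, $\widetilde{\mathcal O}(n^3\Gamma/\delta)$ membership queries and $\mathcal O(n^2T)+\widetilde{\mathcal O}(n^4\Gamma/\delta)$ operations, where*

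$$T=\Gamma\left(\frac{(nL_2)^{1/2}}{\epsilon^{3/2}}+\frac{(n^2\Lambda L_\varphi^2)^{1/3}}{\epsilon^{5/3}}\right).$$

**Remarks.** (a) The evaluation count in Theorem 1 has the order of unconstrained gradient descent, which is optimal without constraints (Carmon et al., 2020). (b) The ratio $R/r$ and the bound $G_\varphi$ enter the counts only through logarithms. No curvature constant of $\mathcal C$ appears. (c) For affine equalities $L_\varphi=0$, so Theorem 2 has exponent $3/2$.

The same analysis covers two neighbouring settings.

**Corollary 3.** *(a) Assume the hypotheses of either nonconvex case of Hom-PALM, including its smooth map. For small $\epsilon$, an $(\epsilon,0)$-KKT point of its ball-constrained problem can be found in $\mathcal O(\epsilon^{-2})$ iterations, with no logarithmic or dimensional factor. Each iteration makes one evaluation and minimizes a convex quadratic over the ball. The matrix of that quadratic changes $\mathcal O(\epsilon^{-3/2})$ times.*

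*(b) Drop (3) and (4), and suppose instead that $\|\varphi(x^\circ)\|\le\epsilon/2$. Let $\Gamma_0\ge f(x^\circ)-\min_{\mathcal C}f+\delta\log(3nR/r)$, and take $\Lambda=3\Gamma_0/\epsilon$. Then Theorem 1 holds with $\Gamma\le11\Gamma_0/8$. So there are $\mathcal O(\epsilon^{-2})$ gradient steps for affine equalities and $\mathcal O(\epsilon^{-3})$ for nonlinear ones, with no constraint qualification.*

The evaluation count in (a) also follows from Zuo et al. (2026). We state it to compare with Hom-PALM under its own criterion.

**Proof idea.** The penalty has curvature of order $1/\epsilon$, and the chart can be arbitrarily thin. Both effects are placed in the single matrix $\nabla^2Q$, which rarely has to be refactorized. A Jacobian stays usable over a distance of order $\sqrt\epsilon$, while steps have length of order $\epsilon$. Each change of chart lowers a potential by order $\delta/n$, while a gradient step lowers it by order $\epsilon^2$. The full proofs are in Appendix C.

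### 4.3 Optimality of the Query Exponent

**Theorem 4.** *Fix $c_0\in(0,1)$. For all small $\delta$ there is a dimension $n=\mathcal O_{c_0}(\log^2(1/\delta))$ with the following property. Let $f(x,t)=t-\frac12\|x\|^2$ on $\mathbb R^{n-1}\times\mathbb R$, with no equality constraints. Let $r=\sqrt\delta$, and let $R$ be a suitable absolute constant. Suppose a randomized algorithm finds a $(\sqrt\delta,\delta)$-KKT point with probability at least $1/2$ on every convex body with these radii. Then it makes $\Omega_{c_0}(\delta^{-1+c_0})$ membership queries in the worst case.*

On these instances Theorem 1 uses $\delta^{-1}\operatorname{polylog}(1/\delta)$ queries. Its exponent is therefore optimal throughout $\epsilon^2\le\delta\le\epsilon$. In particular, no method can save a power of $\epsilon$ over $\epsilon^{-2}$ queries under the exact criterion $\delta=0$. The proof is in Appendix D.

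## 5 Limitations

Our gains concern high accuracy. With $\delta=\epsilon$, Theorem 1 improves on the third row of Table 1 when $\epsilon\ll1/n$. Its additive term becomes negligible when $\epsilon\ll1/n^2$. With $\delta=\epsilon^2$, it improves the exponents of Hom-PALM but not that row.

We do not know whether the powers of $n$, or the exponent $5/3$, are optimal. We do not improve the convex theorem of Hom-PALM. The absolute constants are large, and we report no experiments.

## A Related Work

**Penalty and Lagrangian methods.** Hom-PALM combines the reparameterization of Liu et al. (2025) with the analyses of Melo et al. (2024) and Lin et al. (2022). Bounds of $\mathcal O(\epsilon^{-2})$ evaluations for exact penalties go back to Cartis et al. (2011).

The closest work is Zuo et al. (2026), whose penalty we use. Their method needs $\widetilde{\mathcal O}(\epsilon^{-5/2})$ projections with an accelerated subsolver. With a cutting-plane subsolver it needs $\widetilde{\mathcal O}(p\epsilon^{-2})$ projections and $\widetilde{\mathcal O}((np^2+p^{3.373})\epsilon^{-2})$ further operations. They require (3) only near feasibility and allow a nonsmooth regularizer.

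**Barrier methods.** Charging steps inside an inscribed ellipsoid to a barrier potential is the idea behind Ye's (1998) $\widetilde{\mathcal O}(1/\epsilon)$ bound for nonconvex quadratic programs. Haeser et al. (2019) obtain $\epsilon^{-3/2}$ for linear constraints with second derivatives. Hinder and Ye (2024) obtain $\epsilon^{-7/4}$ for Fritz John points with smooth inequalities. These methods use explicit constraints.

The preprint arXiv:2612.32206 proves an $\epsilon^{-2}$ barrier for deterministic proximal methods under higher-order smoothness. Theorem 2 is in a different regime, since it allows the slack $\delta=\epsilon$ and polynomial factors in $n$.

**Oracle-given sets.** The Frank–Wolfe gap is the customary nonconvex criterion for projection-free methods (Lacoste-Julien, 2016). Halbey et al. (2026) reuse stored points of the body in convex minimization. Our determinant potential, and the removal of a pair of small weight, follow Vaidya (1996). A chart of defect zero is in the $\ell_1$ position of Lewis (1978).

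**Lazy derivatives.** Refreshing a Hessian every $n$ steps is due to Doikov et al. (2023). The finite-difference form is due to Doikov and Grapiglia (2023).

**Lower bounds.** Appendix D uses the randomly rotated chains of Carmon et al. (2020). Sharper low-dimensional bounds are known for unconstrained functions (arXiv:2612.42959). We give a direct construction because we need a bounded domain and control of its boundary.

## B Analysis of Charts

**Lemma B.1.** *Every chart satisfies*

$$\sum_i\sigma_i\|\hat v_i-z_i\|^2\le2c,\qquad\sum_i\sigma_i(\hat v_i\hat v_i^\top+z_iz_i^\top)\preceq(2+2c)I.\tag{5}$$

*Consequently, for any vectors $t_i$,*

$$\Big\|\sum_iv_it_i^\top\Big\|_F^2\le(2+2c)\sum_i\sigma_i\|t_i\|^2.\tag{6}$$

*Proof.* We have $\sum_iv_iz_i^\top=I$, so $\sum_i\sigma_i\langle\hat v_i,z_i\rangle=N$. The first bound follows from $\|\hat v_i-z_i\|^2\le2-2\langle\hat v_i,z_i\rangle$. The matrix in the second bound equals $2I+\sum_i\sigma_i(\hat v_i-z_i)(\hat v_i-z_i)^\top$. For (6), apply $\|XY^\top\|_F\le\|X\|\|Y\|_F$ to the matrices with columns $\sqrt{\sigma_i}\hat v_i$ and $\sqrt{\sigma_i}t_i$. ∎

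**Lemma B.2.** *If $\|E\|_F\le1/2$, then $\det(I+E)>0$ and $\log\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2$.*

*Proof.* Expand the logarithm in its power series, and use $|\operatorname{tr}E^j|\le\|E\|_F^j$ for $j\ge2$. ∎

**Proof of Proposition 4.1.** In each case the new matrix is $A(I+E)$ with $\|E\|_F\le1/2$, and we apply Lemma B.2.

(i) Each new $z_i$ is a convex combination of $z_i$ and $\hat v_i$, so its norm is at most $1$. Here $E=\frac1{16c}\sum_iv_i(\hat v_i-z_i)^\top$, whose trace is $1/16$. By (5) and (6),

$$\|E\|_F^2\le\frac{(2+2c)\,2c}{256c^2}\le\frac1{32}.$$

(ii) For $t\in\mathbb R^N$ put $E(t)=\sum_i\langle z_i,t\rangle v_iz_i^\top$. Since $c\le1$, (5) and (6) give

$$\operatorname{tr}E(t)=\langle b,t\rangle,\qquad\|E(t)\|_F^2\le4\sum_i\sigma_i\langle z_i,t\rangle^2\le16\|t\|^2.\tag{7}$$

Write $e=e(w)$. Recenter multiplies the $u_i$ by positive numbers, and their new sum is $\bar a+Ae=\bar w$. It has $E=E(e)$, so (7) gives the claim.

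(iii) We first show that $\langle b,s\rangle\le1/2$. Put $o=A^{-1}\bar a=\sum_i\sigma_i\hat v_i$. For a unit vector $t$,

$$|\langle o,t\rangle|\le\sum_i\sigma_i|\langle\hat v_i,t\rangle|,\qquad|\langle b,t\rangle|\le\sum_i\sigma_i|\langle z_i,t\rangle| .$$

By Cauchy–Schwarz, (5) and $\sum_i\sigma_i\le N+1$, both $\|o\|$ and $\|b\|$ are at most $2\sqrt{N+1}$. Since $A^{-1}\bar y=(e(y)-e)+(e+o)$,

$$\langle64e-b,A^{-1}\bar y\rangle=\langle\nabla q(w),y-w\rangle+\langle64e-b,e+o\rangle\ge6(N+1)-\big(2\sqrt{N+1}+\tfrac12\big)^2\ge0 .$$

Hence $\langle b,s\rangle\le64\|e\|\le1/2$.

All new vectors $u_i$ lie in $\mathcal S$, because $As$ is a positive multiple of $\bar y$. Their sum is $\bar a+A(e-\alpha s)+\alpha As=\bar w$. The update has

$$E=E(e)-\alpha E(s)+\alpha ss^\top+E',\qquad E'=(1+\langle z_j,e-\alpha s\rangle)\,v_j(z_l-z_j)^\top .$$

The matrix $E'$ has rank at most one, so $|\operatorname{tr}E'|\le\|E'\|_F\le4\sigma_j\le4(N+1)/k=\alpha/4$. By (7),

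$$\operatorname{tr}E\ge\langle b,e\rangle+\frac\alpha4,\qquad\|E\|_F^2\le\Big(4\|e\|+\frac{21}4\alpha\Big)^2\le32\|e\|^2+64\alpha^2 .$$

Finally, $\alpha/4-64\alpha^2=2^{-12}$. ∎

## C Convergence Analysis

### C.1 Regularity and Models

**Lemma C.1.** *Let $\varphi$ be affine, with $\varphi(x_s)=0$ and $\mathcal B(x_s,r_s)\subseteq\mathcal C$. Let $\sigma$ be the least nonzero singular value of $J$. Then (3) holds with $\nu=\sigma r_s/(2R)$.*

*Proof.* Let $x\in\mathcal C$ with $\varphi(x)\ne0$. This vector lies in the range of $J$. So some $y\in\mathcal B(x_s,r_s)$ has $\varphi(y)=-\sigma r_s\varphi(x)/\|\varphi(x)\|$. For $\xi\in\mathrm N_{\mathcal C}(x)$,

$$\langle J^\top\varphi(x)+\xi,y-x\rangle\le\langle\varphi(x),\varphi(y)-\varphi(x)\rangle\le-\sigma r_s\|\varphi(x)\| .$$

Now use $\|y-x\|\le2R$. ∎

**Lemma C.2.** *Let $m$ be a valid model at $x$. Let $y\in\mathcal C$ and $d=y-x$, with $\|d\|_M^2\le\omega$. Put $\hat\eta=\eta_x+4\rho Bd$. Then*

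$$F(y)\le m(y)-\tfrac12\|d\|_M^2,\tag{8}$$

$$\|\nabla f(y)+J(y)^\top\hat\eta-\nabla m(y)\|\le\epsilon,\qquad\|\hat\eta-\eta_y\|\le\sqrt{\Lambda\epsilon/\lambda},\tag{9}$$

$$\|\eta_y-\eta_x\|\le\tfrac15\sqrt{\Lambda\epsilon/\lambda}.\tag{10}$$

*Proof.* Put $s_1=\sqrt\lambda\|d\|$ and $s_2=\sqrt\rho\|Bd\|$, so that $3s_1^2+2s_2^2=\|d\|_M^2\le\omega$. In particular $\|d\|\le\ell$, so (2) holds on the segment $[x,y]$. Integrating its second part gives

$$\sqrt\rho\,\|\varphi(y)-\varphi(x)\|\le s_1+s_2\le\sqrt\omega .$$

This proves (10), because $\nabla P$ is $\rho$-Lipschitz and $\sqrt{\rho\omega}=\frac15\sqrt{\Lambda\epsilon/\lambda}$.

Smoothness of $P$ and the first part of (2) give

$$\begin{aligned}F(y)-F(x)&\le\mathcal L_x(y)-\mathcal L_x(x)+\tfrac\rho2\|\varphi(y)-\varphi(x)\|^2\\&\le\langle\nabla F(x),d\rangle+\tfrac12\langle Hd,d\rangle+\tfrac32s_1^2+s_2^2 .\end{aligned}$$

This is (8).

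The vector in the first part of (9) equals

$$[\nabla\mathcal L_x(y)-\nabla\mathcal L_x(x)-Hd]-6\lambda d+4\rho(J(y)-B)^\top Bd .$$

By (2) and Cauchy–Schwarz, its norm is at most $\sqrt\lambda(7s_1+4s_2)\le5\sqrt{\lambda\omega}=\epsilon$. Likewise $\|\hat\eta-\eta_y\|\le\sqrt\rho(s_1+5s_2)\le4\sqrt{\rho\omega}$. ∎

**Lemma C.3.** *Assume (3) and (4). Let $m$ be valid, and let $w\in\mathcal C$ satisfy $\|w-x\|_M^2\le\omega$. Suppose $\xi=-\nabla m(w)$ satisfies $\max_{y\in\mathcal C}\langle\xi,y-w\rangle\le\delta$, where $0\le\delta\le\epsilon$. Then $w$ is an $(\epsilon,\delta)$-KKT point.*

*Proof.* By (9), only feasibility remains to be shown. Suppose $\|\varphi(w)\|>\epsilon$, and put $t=\epsilon/\nu$.

For $0<\nu'<\nu$, let $y$ minimize $\|\varphi(y)\|+\nu'\|y-w\|$ over $\mathcal C\cap\mathcal B(w,t)$. If $\varphi(y)\ne0$ and $\|y-w\|<t$, first-order optimality contradicts (3). In either remaining case, $\|\varphi(y)\|\le\|\varphi(w)\|-\nu't$. Letting $\nu'\uparrow\nu$ and using compactness, we obtain $y\in\mathcal C\cap\mathcal B(w,t)$ with $\|\varphi(y)\|\le\|\varphi(w)\|-\nu t$.

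Since $\eta_w=\Lambda\varphi(w)/\|\varphi(w)\|$,

$$\langle\eta_w,J(w)(y-w)\rangle\le-\Lambda\nu t+\Lambda L_\varphi t^2/2 .$$

Pair $\nabla f(w)+J(w)^\top\hat\eta+\xi$ with $y-w$. Using (9) and $\delta\le\nu t$,

$$-\epsilon t\le G_ft-\Lambda\nu t+\Lambda L_\varphi t^2/2+G_\varphi\sqrt{\Lambda\epsilon/\lambda}\;t+\nu t .$$

Dividing by $t$ and applying (4) gives $\Lambda\nu<G_f+2\nu$. This contradicts the definition of $\Lambda$. ∎

### C.2 The Potential

**Lemma C.4.** *Suppose all models are valid. Then Algorithm 1 makes at most $50\lambda\Gamma/\epsilon^2$ gradient steps and $\mathcal O(n\Gamma/\delta)$ chart updates. Throughout the run, $P(\varphi(w))\le\Gamma$.*

*Proof.* The algorithm maintains $\|w-x\|_M^2\le\omega$ and $\|e(w)\|\le2^{-7}$. Consider

$$\Phi=m(w)+\mu\big(q(w)-\log\det A\big).$$

The motion in step 2 does not increase $\Phi$. It ends in one of the three events, because $M\succ0$. A gradient step replaces $m(w)$ by $F(w)$, so by (8) it lowers $\Phi$ by at least $\omega/2$.

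Initially, and after every chart update, $w$ is the anchor and $q(w)=0$. Align is called only in that state. Recenter is called with $16\|e(w)\|^2=2^{-10}$. Insert is called with $\langle\nabla q(w),y-w\rangle\ge\delta/(2\mu)=6(N+1)$. By Proposition 4.1, every chart update lowers $\Phi$ by at least $2^{-12}\mu$.

A vector of $\mathcal S$ has norm at most $\sqrt2$ times its last coordinate. Hence every chart has $\|A\|\le\sum_i\|u_i\|\le\sqrt2R$. Apply this to the current chart if $w$ is its anchor, and otherwise to the chart that Recenter$(w)$ would produce. With Proposition 4.1(ii) and (8), this gives

$$\Phi\ge F(w)-\mu N\log(\sqrt2R).$$

The initial value is $\Phi_0=F(x^\circ)-\mu\log\det A_0$, and

$$\mu\log\frac{(\sqrt2R)^N}{\det A_0}\le\mu N\log\frac{3nR}r\le\delta\log\frac{3nR}r .$$

Therefore $(\Phi_0-\Phi)+P(\varphi(w))\le\Gamma$. All three claims follow. ∎

### C.3 Cost of the Chart Operations

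We use the following case of Lee et al. (2018, Theorem 1). Let $\xi\in\mathbb R^n$ and $0<\tau<1$. With constant probability, their algorithm returns a point $z$ within distance $\tau$ of $\mathcal C$ such that $\langle\xi,z\rangle\ge\max_{\mathcal C}\langle\xi,\cdot\rangle-2\tau R\|\xi\|$. It uses $n^2\operatorname{polylog}(nR/(\tau r))$ membership queries and $n^3\operatorname{polylog}(nR/(\tau r))$ operations.

The point $y=rz/(r+\tau)$ then lies in $\mathcal C$, and $\|y-z\|\le\tau R/r$. In event (c) we have $\xi=-\nabla m(w)$, so (9) gives

$$\|\xi\|\le\epsilon+G_f+G_\varphi\big(\Lambda+\sqrt{\Lambda\epsilon/\lambda}\big).$$

An inverse polynomial $\tau$ therefore yields accuracy $\delta/2$.

At the $j$-th occurrence of (c), repeat the procedure $\mathcal O(\log(2j/\beta))$ times. Keep the best point among $x^\circ$ and those outputs that pass a membership test. The failure probability is then at most $\beta/(2j^2)$, and these sum to less than $\beta$. The chosen point always lies in $\mathcal C$, so Lemma C.4 holds even when a call fails. If no call fails, Lemma C.3 shows that the output is an $(\epsilon,\delta)$-KKT point.

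The matrix $\nabla^2Q$ changes only with the chart, $H$ or $B$. At such times we spend $\mathcal O(n^3)$ operations on $A^{-1}$, $b$, $M$ and a Cholesky factorization of $\nabla^2Q$. A failed factorization supplies a direction of nonpositive curvature. Each motion then costs $\mathcal O(n^2)$, since its halting time solves scalar quadratic equations.

By Lemma C.4, all chart updates and all occurrences of (c) together cost

$$\widetilde{\mathcal O}(n^3\Gamma/\delta)\ \text{queries}\qquad\text{and}\qquad\widetilde{\mathcal O}(n^4\Gamma/\delta)\ \text{operations}.\tag{11}$$

### C.4 Proofs of the Main Results

**Proof of Theorem 1.** The first part of (2) holds because $\nabla\mathcal L_x$ is $L$-Lipschitz. Since $\epsilon\le\Lambda L$, we have $\ell\le\theta$. Hence

$$\rho\|J(y)-B\|^2\le4\rho L_\varphi^2\theta^2=\Lambda^2L_\varphi^2/L\le L .$$

So all models are valid. Lemma C.4 bounds the number of gradient steps, each of which costs one evaluation and $\mathcal O(n^2)$ operations.

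A gradient step moves $x$ by at most $\ell$. After its initialization, $B$ is therefore reset at most

$$\frac{50L\Gamma}{\epsilon^2}\cdot\frac\ell\theta=\mathcal O\big(\Gamma\sqrt{L/\Lambda}\,\epsilon^{-3/2}\big)$$

times. Each reset costs $\mathcal O(n^3)$. By the AM–GM inequality and $\Lambda\epsilon\ge\delta$,

$$n^3\sqrt{L/\Lambda}\,\epsilon^{-3/2}\le n^2L/\epsilon^2+n^4/\delta .$$

Adding (11) completes the proof. ∎

**Proof of Theorem 2.** Take forward differences of $\nabla\mathcal L_x$ along the coordinate axes, with step

$$\min\big\{\lambda/(\sqrt nL_2),\ 1/(2\|A^{-1}\|_F)\big\}.$$

The points used lie in $\mathcal C$ by (1). The resulting matrix has Frobenius error at most $\lambda/2$, and so does its symmetric part $H$.

We prove validity by induction on the gradient steps. Let $\tilde x$ be the point where $H$ and $B$ were last set. Fewer than $n$ steps lead from $\tilde x$ to $x$. For $y\in\mathcal C$ with $\|y-x\|\le\ell$, we thus have $\|y-\tilde x\|\le n\ell$. By (10), $\|\eta_x-\eta_{\tilde x}\|\le\frac n5\sqrt{\Lambda\epsilon/\lambda}$.

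Our choice of $\lambda$ satisfies $\lambda^2\ge nL_2\epsilon$ and $\lambda^3\ge n^2\Lambda L_\varphi^2\epsilon$. Consequently,

$$\|\nabla^2\mathcal L_x(y)-H\|\le L_\varphi\|\eta_x-\eta_{\tilde x}\|+L_2n\ell+\frac\lambda2\le\frac\lambda5+\frac\lambda8+\frac\lambda2\le\lambda,$$

$$\rho\|J(y)-B\|^2\le\rho L_\varphi^2n^2\ell^2\le\lambda/64 .$$

These imply (2). By Lemma C.4 there are at most $50\lambda\Gamma/\epsilon^2=50T$ gradient steps. Each block of $n$ steps costs $\mathcal O(n)$ evaluations and $\mathcal O(n^3)$ operations. Adding (11) completes the proof. ∎

**Proof of Corollary 3.** (a) The transformed problem is an instance of (P) on the unit ball, with Lipschitz first derivatives. Condition (3) holds for the original problem, by assumption or by Lemma C.1. It passes to the transformed problem by the chain rule (Anonymous, 2026, Lemma E.7).

Use the models of Theorem 1 and no chart. Let $w$ minimize $m$ over the ball. If $\|w-x\|_M^2\le\omega$, stop; Lemma C.3 applies with $\delta=0$. Otherwise move $x$ to the point of $[x,w]$ at $M$-distance $\sqrt\omega$. By convexity of $m$ and (8), this lowers $F$ by at least $\omega/2$. The counts follow as in Theorem 1.

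(b) We have $P(\varphi(x^\circ))\le\rho\epsilon^2/8=3\Gamma_0/8$, so $\Gamma\le11\Gamma_0/8$. Lemma C.4 gives $P(\varphi(w))\le\Gamma<\Lambda\epsilon/2$, which forces $\|\varphi(w)\|<\epsilon$. This replaces the only use of (3) and (4). The counts follow from $L=L_f+3\Gamma_0L_\varphi/\epsilon$. ∎

## D Proof of the Lower Bound

We hide a smooth function that is hard to maximize in the boundary of a convex body. The notation of this appendix is local to it.

Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $S'>0$ on $(0,1)$. Fix also a smooth nondecreasing function $g$, with $g'$ and $g''$ bounded, such that

- $g=0$ on $[-1,1]$, $g=1$ on $[2,\infty)$, and $g(7/4)>3/4$;
- $\inf_Ig'>0$, where $I=(-\infty,-5/4]\cup[5/4,7/4]$.

Put $K=4\sup g'+1$.

**Definition D.1.** Let $X$ be a fixed product of centered balls. A random smooth function $\psi$ on $X$ is *$(\gamma,T,\pi)$-hard* if:

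- (H1) $|\psi|\le K$, $\|\nabla\psi\|\le1$ and $\|\nabla^2\psi\|\le1$ on $X$.
- (H2) $\operatorname{dist}(\nabla\psi(x),\mathrm N_X(x))\ge\gamma$ whenever $\psi(x)\le3/4$.
- (H3) Any randomized algorithm that evaluates $\psi$ at $T$ points of $X$ sees a value above $1/2$ with probability at most $\pi$.

Let $D$ be a large even integer and let $d>D$. Put $\pi_0=2e^{-(d-D)/(32D)}$.

**Lemma D.2.** *There are absolute constants $K_1\ge1\ge c_1>0$ with the following property. Suppose a $(\gamma,T,\pi)$-hard function exists on $X$, with $\gamma\le1$. Let $Y=\mathcal B(0,4\sqrt D)\subset\mathbb R^d$. Then on $\frac{K_1}{\sqrt D}(X\times Y)$ there is a function that is*

$$\Big(\frac{c_1\gamma}{\sqrt D},\ \frac{DT}2,\ \frac D2(\pi+DT\pi_0)\Big)\text{-hard}.$$

*Proof.* Take independent copies $\psi_1,\dots,\psi_D$, and an independent uniformly random orthonormal system $u_1,\dots,u_D$ in $\mathbb R^d$. For $(x,y)\in X\times Y$ put $\theta_j=\langle u_j,y\rangle$ and

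$$b_j=S(2\theta_j-\tfrac52),\qquad\Sigma_i=b_i^2+\sum_{j<i}(1-b_j)^2,\qquad\chi_i=S(1-5\Sigma_i),$$

$$V(x,y)=\sum_jg(\theta_j)+\kappa\sum_i\chi_i\Big[\psi_i(x)+S\big(4\psi_i(x)-2\big)\,S\Big(\frac{\theta_i+2}4\Big)\Big].$$

*Smoothness.* For $i<i'$ we have $\Sigma_i+\Sigma_{i'}\ge b_i^2+(1-b_i)^2\ge1/2$. The closed sets $\{\Sigma_i\le1/5\}$, which contain the supports of the $\chi_i$, are therefore disjoint. On such a set $\|\nabla\Sigma_i\|=\mathcal O(\sqrt{\Sigma_i})$, and the Hessian of $\Sigma_i$ in $\theta$ is diagonal with bounded entries.

So the second sum and its first two derivatives are bounded by absolute constants. Choose an absolute $\kappa>0$ so that the second term of $V$ has magnitude at most $1$ and gradient norm at most $\frac12\inf_Ig'$. Then, for an absolute $K_1\ge1$,

$$|V|\le KD,\qquad\|\nabla V\|\le K_1\sqrt D,\qquad\|\nabla^2V\|\le K_1^2 .$$

The new function is $v\mapsto V(\sqrt Dv/K_1)/D$, and it satisfies (H1).

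*Slope.* Write $\partial_j$ for the derivative in $\theta_j$. If $\theta_j\in I$, then $\partial_jV\ge\frac12\inf_Ig'$. If $\theta_j\notin I$, then every $\partial_j\chi_i$ vanishes, so $\partial_jV\ge0$. Also $\partial_jV=0$ when $\theta_j\ge2$. Hence $\langle\nabla_yV,y\rangle\le2\sqrt D\|\nabla_yV\|$. Since $Y$ has radius $4\sqrt D$,

$$\operatorname{dist}(\nabla_yV,\mathrm N_Y(y))\ge\tfrac12\|\nabla_yV\|.\tag{12}$$

Suppose $V\le3D/4$. If some $\theta_j$ lies in $I$, the right side of (12) is at least an absolute constant. Otherwise each $\theta_j$ lies in $(-5/4,5/4)$ or exceeds $7/4$. They cannot all exceed $7/4$, since then $V>3D/4$.

Let $i$ be the first index with $|\theta_i|<5/4$. Near this point $\chi_i=1$ and the other $\chi_{i'}$ vanish. There are two cases.

- If $\psi_i(x)\ge3/4$, then $\partial_iV\ge\frac\kappa4S'(\frac{\theta_i+2}4)$. This is at least an absolute constant, and (12) applies.
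- Otherwise $\nabla_xV=t\nabla\psi_i(x)$ with $t\ge\kappa$. This vector is at distance at least $\kappa\gamma$ from $\mathrm N_X(x)$.

Rescaling gives (H2).

*Hardness.* Let $V_i$ be $V$ with $\theta_j$ replaced by $0$ for all $j\ge i$. It depends only on $u_1,\dots,u_{i-1}$ and $\psi_1,\dots,\psi_i$. Split the queries into $D/2$ blocks of length $T$. Consider the simulated run that answers block $i$ with $V_i$.

In block $i$ this run is a $T$-query algorithm for $\psi_i$. So it meets $\psi_i>1/2$ with probability at most $\pi$.

Now condition on $u_1,\dots,u_{i-1}$, on all the $\psi_j$, and on the algorithm's coins. The queries of block $i$ are then fixed. Each $u_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. By the standard spherical cap bound, a given query has $|\theta_j|\ge1$ with probability at most $\pi_0$.

All these events together have probability at most $\frac D2(\pi+DT\pi_0)$. Outside them, every query of block $i$ satisfies $V=V_i\le i\le D/2$. The true run then coincides with the simulated one, which gives (H3). ∎

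**Proof of Theorem 4.** For a uniformly random unit vector $u$, the function $\langle u,\cdot\rangle$ on the unit ball of $\mathbb R^d$ is $(\frac12,1,\pi_0)$-hard. Apply Lemma D.2 to it $k$ times, with $D\ge2K_1^2$. This gives a hard function $\psi$ on a set $X\subset\mathbb R^{(k+1)d}$, with

$$\gamma=\tfrac12(c_1/\sqrt D)^k,\qquad T=(D/2)^k,\qquad\pi\le(kD+1)T\pi_0 .$$

Some $d=\mathcal O(kD\log D)$ makes $\pi<1/2$. By induction, $\mathcal B(0,\gamma)\subseteq X\subseteq\mathcal B(0,\sqrt{32}K_1)$.

The function $G(x)=\frac12\|x\|^2-\psi(x)$ is convex on $X$. Put $K_2=16K_1^2+K+2$ and

$$\mathcal C=\{(x,t):x\in X,\ G(x)\le t\le K_2\}.$$

This body contains the ball of radius $\gamma$ about $(0,K_2-1)$, and its outer radius is bounded by an absolute constant. One evaluation of $\psi$ answers a membership query.

Let $(x,t)$ be a $(\sqrt\delta,\delta)$-KKT point, and put $s=t-G(x)\ge0$. Let $x'=\Pi_X(x+\frac12\nabla\psi(x))$ and $h=x'-x$. Then $\nabla\psi(x)-2h\in\mathrm N_X(x')$. Consequently,

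$$\psi(x')-\psi(x)\ge\tfrac32\|h\|^2,\qquad\operatorname{dist}(\nabla\psi(x'),\mathrm N_X(x'))\le3\|h\| .$$

Consider the feasible displacement $\Delta=(x',G(x'))-(x,t)$. For an absolute constant $K_3$,

$$\langle\nabla f(x,t),\Delta\rangle\le-s-\|h\|^2,\qquad\|\Delta\|\le s+K_3\|h\| .$$

The KKT conditions give $\langle\nabla f(x,t),\Delta\rangle\ge-\delta-\sqrt\delta\|\Delta\|$. Since $\delta\le1$, it follows that $\|h\|\le(K_3+1)\sqrt\delta$.

Take the largest $k$ with $\gamma>3(K_3+1)\sqrt\delta$. Then (H2) forces $\psi(x')>3/4$, so $\psi(x)>1/2$. Count the output as one further evaluation. By (H3), the algorithm needs at least $T$ membership queries.

Finally, $k=\mathcal O(\log(1/\delta))$ and

$$T=\Omega_D\big(\delta^{-\log(D/2)/\log(D/c_1^2)}\big).$$

The ratio of logarithms exceeds $1-c_0$ for a large enough constant $D$. The dimension is $(k+1)d+1=\mathcal O_{c_0}(\log^2(1/\delta))$. ∎
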